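# Pointwise stress constraints for smoothly graded elastic bodies and the plastic limit load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth, three-dimensional, isotropic, linearly elastic body under one smooth nonzero load. Young's modulus may be any smooth positive function, while Poisson's ratio and the stress limit are fixed. The clamped part of the boundary is assumed not to meet the rest. We give a necessary and sufficient condition for the existence of a grading whose stress lies everywhere in a given open convex set containing zero. For an unclamped body and the von Mises or Tresca criterion, the infimum of the peak stress equals the value given by plastic limit analysis, provided that there is a body force or that the traction vanishes somewhere on a loaded boundary component. Under the same proviso, a clamped support adds one explicit constraint on the reaction. The optimal values of the $p$-norm surrogate tend to the plastic value in all cases, and they can vanish for every $p$ while the infimum of the peak stress is positive.

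**AMS (MOS) subject classification:** 74P05, 74P10, 74Q05, 74B05, 35B27.

## 1 Introduction

Additive manufacturing allows the stiffness of a component to vary from point to point. A principal use of such functionally graded materials (FGM) is to move stress away from the places where it concentrates. This raises a basic question: how far can grading lower the maximum stress?

Auricchio, Bonetti, Carraturo, Hömberg, Reali and Rocca [4] combine grading and a stress constraint in a two-scale phase-field model. One order parameter describes the shape. In their model example, a second one multiplies a fixed elasticity tensor by a scalar. They would like to control the maximum of an equivalent stress but, as is customary [12], they replace it by a $p$-norm. They prove the existence of minimizers and derive optimality conditions. What grading can achieve under the pointwise constraint, and whether the $p$-norm predicts it, is left open.

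We answer both questions for a fixed smooth shape and a single smooth load, when the clamped part of the boundary is a union of boundary components. Gradings are smooth, but their contrast and gradients are not bounded in advance. There are three results.

1. Every smooth equilibrium stress field with values in an open convex set $Y\ni0$ is an $L^p$ limit of elastic stresses of smooth gradings that lie in $Y$ *at every point*, provided that a condition on the boundary holds. Every feasible grading under a nonzero load satisfies this condition (Theorem 3.2).
2. Under a mild condition on the load, the least peak von Mises or Tresca stress is the value of a convex static problem. Without clamping, this is the problem of limit analysis. Such a body can therefore carry any smaller multiple of its plastic collapse load without yielding anywhere (Theorem 3.3).
3. The optimal $p$-norm values converge to the plastic value, and so they ignore the constraint created by a clamped support (Theorem 3.4).

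Gradings that reduce the peak stress have been computed for particular geometries [1, 20]. Lipton [13, 14] developed a homogenization theory for graded composites under mean square stress constraints, and Burger and Stainko [8] proposed a phase-field relaxation of pointwise constraints. The elastic compensation method [15] (see also [19]) obtains lower bounds for the limit load by adjusting Young's modulus. Our second result shows that, under its hypotheses, the best such bound is exact for every Poisson ratio.

The closest mathematical results concern realizability. Camar-Eddine and Seppecher [9] determined the Mosco closure of isotropic elasticity functionals, also at fixed Poisson ratio. Milton, Briane and Harutyunyan [16] and Milton and Camar-Eddine [17] guide an average stress by walled versions of the pentamode materials of [18]. These results concern energies and averages, and they do not keep the local stress in a prescribed set. Exact isotropic realizability of a given field is studied in [7] for conductivity.

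The difficulty is that a thin wall, which is negligible in an integral, counts fully in a maximum. We first produce the desired stress by means of a fictitious eigenstrain. Nested thin layers then push the eigenstrain into a connected network in which the stress is very small, without ever violating the constraint. Only there do we replace it by pentamode walls, whose stress amplification is then harmless. The walls are adapted from [16, 17], and successive one-dimensional oscillations are familiar from convex integration [11]. To our knowledge the transport of the eigenstrain is new.

Section 2 sets up the problem. Section 3 states and proves the results. Section 4 treats a spherical shell, where grading outperforms every system of smooth cavities by an arbitrarily large factor. Section 5 contains concluding remarks.

## 2 The problem

Let $\Omega\subset\mathbb R^3$ be bounded, open and connected, with outward normal $n$ and boundary $\partial\Omega=\Gamma_D\cup\Gamma_g$. Let $H^1_D$ be the space of $H^1$ vector fields that vanish on $\Gamma_D$. We write $\mathrm{Sym}$ for the symmetric $3\times3$ matrices, $e(u)$ for the symmetric gradient, and $z\odot m=\frac12(z\otimes m+m\otimes z)$. Smooth means $C^\infty$ up to the boundary. The work of the loads and the statically admissible stresses are
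$$G(v)=\int_\Omega f\cdot v+\int_{\Gamma_g}g\cdot v,\qquad 
\mathcal S_{ad}=\Big\{\tau\in L^2(\Omega;\mathrm{Sym}):\int_\Omega\tau:e(v)=G(v)\ \ \forall v\in H^1_D\Big\}.$$

The base material is $\mathbb K\xi=2\mu\xi+\lambda(\operatorname{tr}\xi)I$, with Poisson ratio $\nu$ and compliance $\mathbb A=\mathbb K^{-1}$. A *grading* is a smooth function $a>0$ on $\overline\Omega$. Its stress is determined by
$$\sigma_a=a\,\mathbb K e(u_a)\in\mathcal S_{ad},\qquad u_a\in H^1_D .$$

An *equivalent stress* $\sigma_e$ is a rotation invariant seminorm on $\mathrm{Sym}$ with kernel $\mathbb RI$. The von Mises stress $\sqrt{3/2}\,|\operatorname{dev}\xi|$ and the Tresca stress are examples. We compare
$$M_{gr}=\inf_a\max_{\overline\Omega}\sigma_e(\sigma_a),\qquad 
M_p=\inf_a\Big(\frac1{|\Omega|}\int_\Omega\sigma_e(\sigma_a)^p\Big)^{1/p},\qquad 
M_{pl}=\inf_{\tau\in\mathcal S_{ad}}\|\sigma_e(\tau)\|_{L^\infty}.$$
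For a yield stress $\sigma_y$, the ratio $\sigma_y/M_{pl}$ is the static limit load multiplier of perfect plasticity.

**Remark 2.1.** In the solid region, the example of [4] has the tensor $(\chi+(1-\chi)/\beta)\mathbb K$ with $0\le\chi\le1$. Multiplying $a$ by a constant does not change $\sigma_a$. Hence each $\sigma_a$ is produced by a smooth $\chi$ as soon as $1/\beta>\max a/\min a$. Thus $M_{gr}$ is the limit, as $\beta\to0$, of the infimum of the peak stress over smooth $\chi$ on the shape $\Omega$.

For a unit vector $m$, the space $\mathrm{Sym}$ is the orthogonal sum of
$$T_m=\{\xi:\xi m=0\}\qquad\text{and}\qquad N_m=\{z\odot m:z\in\mathbb R^3\}.$$
Let $P_m$ be the projection onto $T_m$ that is orthogonal for the scalar product $\mathbb A\xi:\zeta$, and let $\Pi_m=\mathrm{id}-P_m$. Then $\Pi_m\xi$ is the element of $\mathbb KN_m$ with traction $\xi m$:
$$\Pi_m\xi=\mathbb K(z\odot m),\qquad \mu z=\xi m-k(\xi m\cdot m)m,\qquad k=\frac{\lambda+\mu}{\lambda+2\mu}.\tag{2.1}$$

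## 3 Main results

The following assumptions are in force throughout.

**Hypothesis 3.1.**

- **(H1)** $\partial\Omega$ is smooth. The sets $\Gamma_D$ and $\Gamma_g\ne\emptyset$ are disjoint unions of components of $\partial\Omega$, and $\Gamma_D$ may be empty.
- **(H2)** $\mu>0$ and $3\lambda+2\mu>0$. In particular $0<k<1$.
- **(H3)** $f$ and $g$ are smooth and not both zero. If $\Gamma_D=\emptyset$, then $G$ vanishes on rigid motions.

**Theorem 3.2.** *Let $Y\subset\mathrm{Sym}$ be open and convex, with $0\in Y$. A grading with $\sigma_a(\overline\Omega)\subset Y$ exists if and only if there is a smooth $\tau\in\mathcal S_{ad}$, with $\tau(\overline\Omega)\subset Y$, that satisfies the following condition.*

**(B)** *There are a smooth $w\in H^1_D$ with $G(w)>0$ and a smooth $\alpha>0$ on $\partial\Omega$ such that*
$$\Pi_n\tau+\alpha P_n\mathbb Ke(w)\in Y\quad\text{on }\partial\Omega .$$

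*Moreover, for each such $\tau$, each $p\in[1,\infty)$ and each $\delta>0$, there is a grading with*
$$\sigma_a(\overline\Omega)\subset Y,\qquad\|\sigma_a-\tau\|_{L^p}<\delta .$$

On $\Gamma_g$ the matrix $\Pi_n\tau$ depends only on $g$, and on $\Gamma_D$ we have $P_n\mathbb Ke(w)=0$. So (B) restricts $\tau$ only by requiring $\Pi_n\tau\in Y$ on $\Gamma_D$. This leads to the convex problem
$$M_{cl}=\inf\Big\{M\ge0:\ \exists\text{ smooth }\tau\in\mathcal S_{ad}\text{ with }\sigma_e(\tau)\le M\text{ in }\overline\Omega,\ \ \sigma_e(\Pi_n\tau)\le M\text{ on }\Gamma_D\Big\}.$$
For the von Mises stress, let $t_n$ and $t_{\tan}$ be the normal and tangential parts of the reaction $\tau n$. Then (2.1) gives
$$\sigma_e(\Pi_n\tau)^2=\Big(\frac{1-2\nu}{1-\nu}\Big)^2t_n^2+3|t_{\tan}|^2 .\tag{3.1}$$

**Theorem 3.3.** *Let $\sigma_e$ be an equivalent stress, and assume that*

**(L)** *$f\not\equiv0$, or on some component of $\Gamma_g$ the traction $g$ vanishes at a point but not identically.*

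*Then $M_{gr}=M_{cl}$. If also $\Gamma_D=\emptyset$, then $M_{gr}=M_{pl}$.*

**Theorem 3.4.** *Let $\sigma_e$ be an equivalent stress and $2\le p<\infty$. Then*
$$M_p=\inf_{\tau\in\mathcal S_{ad}}\Big(\frac1{|\Omega|}\int_\Omega\sigma_e(\tau)^p\Big)^{1/p},\qquad\text{and}\qquad\lim_{p\to\infty}M_p=M_{pl}.$$

Under (L), the $p$-norm therefore gives the correct limiting value for unclamped bodies. For clamped bodies it does so exactly when $M_{cl}=M_{pl}$.

### 3.1 Thin layers

Fix $p<\infty$. A *medium* is a pair $(\mathbb S,E)$ consisting of a smooth, symmetric, positive definite compliance field and a smooth $\mathrm{Sym}$-valued eigenstrain. Its stress is defined by
$$e(u)=\mathbb S\sigma+E,\qquad\sigma\in\mathcal S_{ad},\quad u\in H^1_D.$$
Gradings are the media $(b\mathbb A,0)$ with $b=1/a$.

We use Korn's inequality and the Schauder and $L^q$ estimates for elasticity with displacement or traction conditions [2, 10]. By (H1), they show that $\sigma$ and $u$ are smooth. They also show that $(\sigma,e(u))$ depends continuously on $(\mathbb S,E)$ in the $C^{0,1/2}(\overline\Omega)$ norms.

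Fix a unit vector $m$, and denote components in $T_m\oplus N_m$ by the subscripts $T,N$. For a tensor $\mathbb B\ge0$ that is positive definite on $T_m$, set
$$\mathbb B_{[m]}=\mathbb B_{NN}-\mathbb B_{NT}\mathbb B_{TT}^{-1}\mathbb B_{TN},$$
extended by zero on $T_m$. Equivalently,
$$\mathbb B_{[m]}\xi:\xi=\min_{\zeta\in T_m}\mathbb B(\xi+\zeta):(\xi+\zeta),\qquad\text{so that}\quad\ker\mathbb B_{[m]}=T_m+\ker\mathbb B.$$
The law $e=\mathbb S\sigma+E$ can be rewritten as
$$\begin{aligned}\sigma_T&=\mathbb S_{TT}^{-1}(e_T-E_T)-\mathbb S_{TT}^{-1}\mathbb S_{TN}\,\sigma_N,\\ e_N&=\mathbb S_{NT}\mathbb S_{TT}^{-1}(e_T-E_T)+\mathbb S_{[m]}\sigma_N+E_N .\end{aligned}\tag{3.2}$$
We abbreviate this to $(\sigma_T,e_N)=\Lambda(e_T,\sigma_N)$. The map $(\mathbb S,E)\mapsto\Lambda$ is a diffeomorphism onto the convex set of affine maps with linear part $\left(\begin{smallmatrix}A&-B\\B^T&D\end{smallmatrix}\right)$, where $A,D>0$. An average of such maps therefore defines a medium. This is Backus's rule for layered media [5]. We need it in the maximum norm, and we use the two-scale expansion of [6].

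**Lemma 3.5.** *Let $\mathbb S(x,y)>0$ and $E(x,y)$ be smooth on $\overline\Omega\times\mathbb R/\mathbb Z$ and independent of $y$ near $\partial\Omega$. Let $\bar\sigma,\bar e$ be the stress and strain of the medium defined by $\int_0^1\Lambda(x,y)\,dy$. Let $\sigma_0(x,y)$ be the stress given by the first line of (3.2) with $e_T=\bar e_T$ and $\sigma_N=\bar\sigma_N$. Then the stress $\sigma^\epsilon$ of the medium $(\mathbb S,E)(x,x\cdot m/\epsilon)$ satisfies*
$$\max_{x\in\overline\Omega}|\sigma^\epsilon(x)-\sigma_0(x,x\cdot m/\epsilon)|\to0\qquad\text{as }\epsilon\to0.$$

*Proof.* We construct smooth periodic fields $u_0,\dots,u_3$ and $\sigma_0,\sigma_1,\sigma_2$, with $u_0=u_0(x)$ and $\sigma_{-1}=0$, such that for $j=0,1,2$
$$e_j:=e_x(u_j)+\partial_yu_{j+1}\odot m=\mathbb S\sigma_j+\delta_{j0}E,\qquad \partial_y\sigma_j\,m=-\operatorname{div}_x\sigma_{j-1}-\delta_{j1}f .$$
Bars denote means in $y$.

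At stage $j$ the field $u_j-\bar u_j$ is known. By the previous stage, the right side of the second equation has mean zero, so this equation determines $(\sigma_j-\bar\sigma_j)_N$. Thus $(e_j)_T$ and $(\sigma_j)_N$ differ from $e(\bar u_j)_T$ and $(\bar\sigma_j)_N$ by known fields.

Write the first equation in the form (3.2) and average it. The result says that $e(\bar u_j)$ and $\bar\sigma_j$ are related by the compliance of the averaged medium and a known smooth eigenstrain. Solve this problem with the loads $\delta_{j0}(f,g)$ and with $\bar u_j\in H^1_D$. The unaveraged law then gives $(\sigma_j)_T$ and the mean-zero field $\partial_yu_{j+1}$. Finally take $\bar u_3=0$. All these fields are independent of $y$ near $\partial\Omega$, and $\sigma_0$ is the field in the statement.

Evaluate $U=\sum_{j\le3}\epsilon^ju_j$ and $\Sigma=\sum_{j\le2}\epsilon^j\sigma_j$ at $y=x\cdot m/\epsilon$. They satisfy the boundary conditions exactly, and
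$$e(U)=\mathbb S\Sigma+E+\epsilon^3e_x(u_3),\qquad\operatorname{div}\Sigma=-f+\epsilon^2\operatorname{div}_x\sigma_2 .$$
By Korn's inequality, the error $r=u^\epsilon-U$ satisfies $\|\nabla r\|_{L^2}\le C\epsilon^2$, after subtraction of a rigid motion if $\Gamma_D=\emptyset$. On balls of radius $\epsilon$ the rescaled coefficients are uniformly smooth. The interior and boundary Schauder estimates on these balls give
$$\|\nabla r\|_{L^\infty}\le C\big(\epsilon^{-3/2}\|\nabla r\|_{L^2}+\epsilon^3\big)\le C\epsilon^{1/2}.\qquad\square$$

For small $\theta>0$ we choose two smooth periodic profiles. The function $\rho_\theta\ge0$ has mean one and is supported in $\{\operatorname{dist}(y,\mathbb Z)\le\theta\}$. The function $\omega_\theta$ takes values in $[0,1]$, equals one on that set, and is supported in $\{\operatorname{dist}(y,\mathbb Z)\le2\theta\}$. We write $\rho,\omega$ for their values at $y=x\cdot m/\epsilon$.

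In the next two lemmas $\eta>0$ is arbitrary. The conclusions hold for all sufficiently small $\theta$ and then all sufficiently small $\epsilon$.

**Lemma 3.6.** *Let $(b\mathbb A,E)$ have stress $\sigma$. Suppose that $E=E'+E''$ with $E''\in C_c^\infty(\Omega;N_m)$, and let $h\in C_c^\infty(\Omega)$ with $|h|\le\frac12$. Put*
$$\hat b=\frac b{1+h\omega},\qquad\hat E=E'+\rho E'' .$$
*Then the stress $\hat\sigma$ of $(\hat b\mathbb A,\hat E)$ satisfies*
$$\|\hat\sigma-\sigma-h\omega P_m\sigma\|_{L^\infty}<\eta,\qquad\|\hat\sigma-\sigma\|_{L^p}<\eta,\qquad\Big|\int_\Omega\hat\sigma:\hat E-\int_\Omega\sigma:E\Big|<\eta .$$

*Proof.* The term $\rho_\theta E''$ enters (3.2) only through the summand $E_N$, and its mean is $E''$. All other coefficients are bounded, together with their $x$-derivatives, and they change only on a set of $y$ of measure at most $4\theta$. So the averaged medium tends to the original one in $C^1$ as $\theta\to0$.

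By Lemma 3.5, $\hat\sigma$ is uniformly close to the field $\sigma'$ determined by
$$\sigma'-\sigma\in T_m,\qquad\hat b\mathbb A\sigma'-b\mathbb A\sigma\in N_m .$$
These relations say that $\Pi_m\sigma'=\Pi_m\sigma$ and $\hat bP_m\sigma'=bP_m\sigma$. Hence $\sigma'=\sigma+h\omega P_m\sigma$. The second estimate follows because $|\{\omega\ne0\}|\le C\theta$.

For the third estimate, note that $\|\hat E\|_{L^1}$ stays bounded and that $P_m\sigma:E''=0$. Moreover $\int h\omega P_m\sigma:E'=O(\theta)$, and $\int\rho\,\sigma:E''\to\int\sigma:E''$ as $\epsilon\to0$. $\square$

**Lemma 3.7.** *Let $(\mathbb H+c\,\mathbb B_{[m]},0)$ have stress $\sigma$, where $\mathbb H>0$ and $0\le c\in C_c^\infty(\Omega)$. Assume that, near $\operatorname{supp}c$, the field $\mathbb B\ge0$ is smooth and positive definite on $T_m$. Then the stress $\hat\sigma$ of $(\mathbb H+c\rho\,\mathbb B,0)$ satisfies $\|\hat\sigma-\sigma\|_{L^p}<\eta$ and $\|\hat\sigma-\sigma'\|_{L^\infty}<\eta$, for a field $\sigma'$ that equals $\sigma$ outside $\operatorname{supp}c$ and obeys*
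$$\sigma'm=\sigma m,\qquad\mathbb B\sigma':\sigma'\le\mathbb B\sigma:\sigma\qquad\text{on }\operatorname{supp}c.\tag{3.3}$$

*Proof.* For $t\ge0$ put $s=1/(1+t)$. Then $\mathbb S:=\mathbb H+t\mathbb B=\mathbb M/s$, where $\mathbb M=s\mathbb H+(1-s)\mathbb B$. The block $\mathbb M_{TT}$ is invertible for all $s\in[0,1]$. Therefore
$$\mathbb S_{TT}^{-1}=s\,\mathbb M_{TT}^{-1},\qquad\mathbb S_{TT}^{-1}\mathbb S_{TN}=\mathbb M_{TT}^{-1}\mathbb M_{TN},\qquad\mathbb S_{[m]}-t\mathbb B_{[m]}=\frac{\mathbb M_{[m]}-(1-s)\mathbb B_{[m]}}s$$
are smooth in $(x,s)$ up to $s=0$.

Let $F(x,t)$ be any of these three expressions. Then $F$, $\nabla_xF$ and $\partial_tF$ are bounded. Since $\int\rho_\theta=1$, the functions $x\mapsto\int_0^1F(x,c(x)\rho_\theta(y))\,dy$ are uniformly Lipschitz. They converge to $F(x,0)$ uniformly, and hence in $C^{0,1/2}$. The remaining term $c\rho_\theta\mathbb B_{[m]}$ has mean $c\,\mathbb B_{[m]}$. So the averaged medium tends to the original one in $C^{0,1/2}$.

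The coefficients in the first line of (3.2) are bounded uniformly in $\theta$. By Lemma 3.5, $\hat\sigma$ is uniformly close to the uniformly bounded field $\sigma'=\sigma+\zeta$ determined by
$$\zeta\in T_m,\qquad\mathbb H\zeta+c\rho\,\mathbb B(\sigma+\zeta)\in N_m .$$
This $\zeta$ minimizes $\mathbb H\zeta:\zeta+c\rho\,\mathbb B(\sigma+\zeta):(\sigma+\zeta)$ over $T_m$. It vanishes where $c\rho=0$, which gives the $L^p$ estimate. Comparison with $\zeta=0$ gives (3.3). $\square$

### 3.2 Removing an eigenstrain at nearly hydrostatic stress

The essential point in the next result is that $C_0$ does not depend on the strain.

**Proposition 3.8.** *There are an open cone $\mathcal C\ni I$ of positive definite matrices and a constant $C_0\ge1$, depending only on $\mathbb K$, with the following property. Let $W\subset\Omega$ be open. Let $(b\mathbb A,E)$ be a medium with $E\in C_c^\infty(W)$ whose solution satisfies $\sigma\in\mathcal C$ and $\sigma:e(u)>0$ in $W$. Then for each $\eta>0$ there is a grading with*
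$$\|\sigma_a-\sigma\|_{L^p}<\eta,\qquad|\sigma_a-\sigma|<\eta\ \text{ in }\overline\Omega\setminus W,\qquad|\sigma_a|\le C_0|\sigma|+\eta\ \text{ in }W .$$

*Proof. Step 1: a pentamode compliance.* Fix a basis of unit vectors $m_1,m_2,m_3$, no two of which are orthogonal. For $\zeta$ in a small conical neighbourhood $\mathcal C$ of $I$, put $t_i=\zeta m_i/|\zeta m_i|$. Choose an orthonormal basis $q_{i1},q_{i2}$ of $t_i^\perp$ that depends smoothly on $t_i$, and define
$$\mathbb B_i(\zeta)=\mathbb A_{[q_{i1}]}+\mathbb A_{[q_{i2}]},\qquad\mathbb G(\zeta)=\sum_{i=1}^3\mathbb B_i(\zeta)_{[m_i]} .$$
The kernel of $\mathbb B_i$ is $T_{q_{i1}}\cap T_{q_{i2}}=\mathbb R\,t_i\otimes t_i$, which meets $T_{m_i}$ only at zero. For $\mathcal C$ small enough we thus have, uniformly in $\zeta$,
$$|\xi|^2\le C\big(|\xi m_i|^2+\mathbb B_i(\zeta)\xi:\xi\big)\qquad\text{for all }\xi\in\mathrm{Sym}.\tag{3.4}$$

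The kernel of $\mathbb G(\zeta)$ is $\{\xi:\xi m_i\in\mathbb Rt_i\text{ for all }i\}$, and it contains $\zeta$. For $\zeta=I$ it equals $\mathbb RI$, because non-orthogonal eigenvectors of a symmetric matrix have the same eigenvalue. The rank is lower semicontinuous, so after shrinking $\mathcal C$ we have $\ker\mathbb G(\zeta)=\mathbb R\zeta$ on $\mathcal C$.

*Step 2: a medium without eigenstrain.* Take $\phi\in C_c^\infty(W;[0,1])$ equal to one on $\operatorname{supp}E$. On a compact neighbourhood of $\operatorname{supp}\phi$ in $W$, consider the equations
$$b_1\mathbb A\sigma+\mathbb G(\sigma-s\xi)\,\xi=e(u),\qquad\xi:\sigma=0$$
for $(b_1,\xi)\in\mathbb R\times\mathrm{Sym}$. At $s=0$ they form an invertible linear system, and $b_1=\sigma:e(u)/(\mathbb A\sigma:\sigma)>0$. By the implicit function theorem and compactness, for some small constant $s>0$ there is a smooth solution with $b_1>0$ and $\zeta:=\sigma-s\xi\in\mathcal C$.

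Since $\mathbb G(\zeta)\sigma=s\,\mathbb G(\zeta)\xi$, the compliance
$$\mathbb S=b_2\mathbb A+s^{-1}\phi\,\mathbb G(\zeta),\qquad b_2=(1-\phi)b+\phi b_1,$$
satisfies $\mathbb S\sigma=e(u)$. So $\sigma$ is the stress of $(\mathbb S,0)$.

*Step 3: the walls.* Apply Lemma 3.7 three times, with $(m,\mathbb B)=(m_i,\mathbb B_i(\zeta))$. By (3.3) and (3.4), each application multiplies $|\sigma|$ by at most a fixed constant in $W$ and leaves $\sigma$ unchanged elsewhere, up to an arbitrarily small uniform error. The resulting compliance is
$$b_2\mathbb A+\sum_{i,r}c_i(x)\,\mathbb A_{[q_{ir}(x)]},\qquad0\le c_i\in C_c^\infty(W).$$

*Step 4: the fibres.* Take a smooth partition of unity $(\phi_l)$ of mesh $\ell$, with bounded overlap and $|\nabla\phi_l|\le C/\ell$, and take points $x_l\in\operatorname{supp}\phi_l$. Replace $c_i\mathbb A_{[q_{ir}(x)]}$ by $\sum_lc_i\phi_l\mathbb A_{[q_{ir}(x_l)]}$. The error is $O(\ell)$ and has bounded gradient, so it tends to zero in $C^{0,1/2}$. For small $\ell$ the stress changes arbitrarily little.

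The compliance is now $b_2\mathbb A$ plus finitely many terms $c\,\mathbb A_{[q]}$ with constant $q$. Apply Lemma 3.7 to each of them in turn, with $m=q$ and $\mathbb B=\mathbb A$. By (3.3), these applications do not increase $\mathbb A\sigma:\sigma$ at any point, up to errors whose sum is arbitrarily small. Their number therefore does not affect $C_0$. The final compliance is a smooth positive multiple of $\mathbb A$. $\square$

### 3.3 Moving the eigenstrain

**Lemma 3.9.** *Let $\xi,\zeta\in\mathrm{Sym}$ be nonzero. Then there is a basis of unit vectors $m_i$ with $\mathbb AP_{m_i}\xi:\zeta\ne0$ for $i=1,2,3$.*

*Proof.* By continuity, it suffices to find one such vector. If there is none, (2.1) gives the polynomial identity
$$\mu(\mathbb A\xi:\zeta)|m|^4=|m|^2\,\xi m\cdot\zeta m-k(\xi m\cdot m)(\zeta m\cdot m),\qquad m\in\mathbb R^3 .$$
The polynomial $|m|^2$ is irreducible, so it divides $\xi m\cdot m$ or $\zeta m\cdot m$. By symmetry and scaling we may assume that $\zeta=I$. Since $k\neq1$, the identity then shows that $\xi$ is also a multiple of $I$. Thus $\mathbb AP_mI:I=0$, and hence $P_mI=0$. This means that $\mathbb AI\in N_m$, which is impossible because $\mathbb AI$ has rank three. $\square$

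A *gauge centred at $\xi_0$* is a function of the form $\psi(\xi_0+s\vartheta)=s/r(\vartheta)$ for $s\ge0$ and $|\vartheta|=1$, where $r$ is smooth and positive on the unit sphere of $\mathrm{Sym}$. It is Lipschitz. Away from $\xi_0$ it is smooth, with $\nabla\psi\ne0$.

Given $\psi$, we say that a medium $(b\mathbb A,E)$ with $E\in C_c^\infty(\Omega)$ has *level $c$* if its stress satisfies:

1. $\psi(\sigma)<1$ on $\overline\Omega$;
2. $\int_\Omega\sigma:E>0$;
3. $\operatorname{supp}E$ lies in a single connected component of $\{x\in\Omega:\psi(\sigma(x))<c\}$.

**Proposition 3.10.** *Suppose that $\psi(0)>1$, and let $0<c_0<1$. The stress of any medium of level $1$ is an $L^p$ limit of stresses of media of level $c_0$.*

*Proof. Step 1: uniform constants.* On the compact set $\mathcal R=\{c_0/2\le\psi\le1\}$, both $\xi$ and $\nabla\psi(\xi)$ are nonzero. Apply Lemma 3.9 with $\zeta=\mathbb K\nabla\psi(\xi)$ and pass to a finite cover. We obtain $r_0,\kappa>0$ such that each $\xi\in\mathcal R$ admits a basis $m_i$ and signs $s_i$ with
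$$s_i\,\nabla\psi(\xi'):P_{m_i}\xi''\le-\kappa\qquad\text{for all }\xi',\xi''\in B(\xi,r_0),\tag{3.5}$$
where $\xi_0\notin B(\xi,r_0)$. Put
$$L=\max\{|P_m\xi|:\psi(\xi)\le1,\ |m|=1\},\qquad h_0=\min\Big\{\frac12,\frac{r_0}{400L}\Big\},\qquad d_0=\frac{\kappa h_0}2 .$$
We shall pass from any level $c\in[c_0,1]$ to the level $c'=\max\{c-d_0,c_0\}$, with an arbitrarily small change of the stress in $L^p$. Since $d_0$ does not depend on the medium, finitely many such passages prove the proposition.

*Step 2: decomposition.* Let $(b\mathbb A,E)$ have level $c$ and stress $\sigma$. In the component given by condition 3, choose a compact connected set containing $\operatorname{supp}E$. Let $Q_j$ be the closed cubes of a grid of side $\ell$ that meet this set. Write $x_j$ for their centres and $tQ_j$ for their open concentric dilates. For small $\ell$, the closure of each $3Q_j$ lies in the component, and on it the oscillations of $\sigma$ and $\psi(\sigma)$ are less than $r_0/4$ and $c_0/4$.

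If $\sigma(x_j)\in\mathcal R$, let $m_{ji},s_{ji}$ be given by (3.5) at $\xi=\sigma(x_j)$. Otherwise take any basis and put $s_{ji}=0$. In that case $\psi(\sigma)<3c_0/4$ on $3Q_j$.

By a partition of unity, write $E=\sum_jE_j$ with $E_j\in C_c^\infty(\frac32Q_j)$. Using the dual basis $m_{ji}^*$, we have
$$E_j=\sum_{i=1}^3E_{ji},\qquad E_{ji}=(E_jm_{ji}^*)\odot m_{ji}\in N_{m_{ji}} .$$
Choose $\phi_j\in C_c^\infty(3Q_j;[0,1])$ equal to one on $2Q_j$.

*Step 3: descent.* Apply Lemma 3.6 successively for all pairs $(j,i)$, with
$$m=m_{ji},\qquad E''=E_{ji},\qquad h=s_{ji}h_0\phi_j,$$
and with parameters $\theta_{ji},\epsilon_{ji}$. Choose the errors so small that condition 2 persists and their sum is less than $r_0/4$. Require also that their total effect on $\psi$ be less than
$$\min\{d_0,\ c_0/4,\ 1-\max\psi(\sigma)\}.$$

Up to its error, an application replaces the current stress $\tilde\sigma$ by $\tilde\sigma+h\omega P_m\tilde\sigma$. As long as $\psi(\tilde\sigma)<1$, this change is at most $h_0L$. A point lies in at most $27$ cubes $3Q_j$, so at most $81$ changes occur there, and their sum is less than $r_0/4$.

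By induction, the current stress on $3Q_j$ and the segment along which it moves stay in $B(\sigma(x_j),r_0)$. By (3.5), each application with $s_{ji}\ne0$ therefore lowers $\psi(\tilde\sigma)$ by at least $\kappa h_0\phi_j\omega$, up to its error. In particular no application raises $\psi(\tilde\sigma)$ anywhere by more than its error, so condition 1 persists. The final stress $\hat\sigma$ satisfies $\psi(\hat\sigma)<c'$ on all the slabs
$$Z_{ji}=\{x\in2Q_j:\operatorname{dist}(x\cdot m_{ji}/\epsilon_{ji},\mathbb Z)\le\theta_{ji}\}.$$
The final eigenstrain is supported in $\bigcup_{j,i}(Z_{ji}\cap\frac32Q_j)$.

*Step 4: connectedness.* For fixed $j$, the planes $x\cdot m_{ji}\in\epsilon_{ji}\mathbb Z$, $i=1,2,3$, divide space into closed parallelepipeds, which we call cells. We take the periods so small that the cells have diameter less than $\ell/8$. Let $\Sigma_j$ be the union of the boundaries of the cells that meet $\frac74Q_j$. It is connected and contained in $\bigcup_iZ_{ji}$. Each point of $Z_{ji}\cap\frac32Q_j$ is joined to $\Sigma_j$ within $Z_{ji}$ by a segment parallel to $m_{ji}$.

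If $Q_j\cap Q_{j'}\ne\emptyset$, then $\Sigma_j$ meets $\frac74Q_{j'}$, and hence meets one of the cells that define $\Sigma_{j'}$. Being connected and of diameter larger than $\ell$, it meets the boundary of that cell. Since $\bigcup Q_j$ is connected, so is $\bigcup\Sigma_j$. This proves condition 3 at level $c'$. $\square$

### 3.4 Proof of Theorem 3.2

Suppose that $\sigma_a(\overline\Omega)\subset Y$. Then (B) holds with $\tau=\sigma_a$, $w=u_a$ and $\alpha=a$, since $G(u_a)=\int a^{-1}\mathbb A\sigma_a:\sigma_a>0$.

Conversely, let $\tau,w,\alpha$ be given. Each modification below is arbitrarily small in $L^p$. We use the operator
$$(\operatorname{inc}\Psi)_{ij}=\varepsilon_{ikl}\,\varepsilon_{jrs}\,\partial_k\partial_r\Psi_{ls},$$
which maps symmetric fields to symmetric divergence-free fields. Put $J_mz=m\times z$. For $\xi\in T_m$ we have
$$\operatorname{inc}\big(H(x\cdot m)\,J_m\xi J_m^T\big)=H''(x\cdot m)\,\xi .\tag{3.6}$$
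The spaces $T_m$ span $\mathrm{Sym}$. Hence there are quadratic polynomials $\Psi_\xi$, linear in $\xi\in\mathrm{Sym}$, with $\operatorname{inc}\Psi_\xi=\xi$.

*Step 1: a nonvanishing stress with the right boundary values.* Put $\tau_\Gamma=\Pi_n\tau+\alpha P_n\mathbb Ke(w)$. Let $\phi$ be smooth, equal to one near $\Gamma_D$ and to zero near $\Gamma_g$. For almost every $\xi\in\mathrm{Sym}$,
$$\tau+\xi\notin T_n\ \text{ on }\Gamma_D,\qquad e(w)+\xi\notin N_n\ \text{ on }\Gamma_g ,$$
because the excluded matrices form a smooth image of a five-dimensional manifold. For a small such $\xi$, replace $\tau$ by $\tau+\operatorname{inc}(\phi\Psi_\xi)$ and $w$ by $w+(1-\phi)\xi x$. All assumptions persist, and now $\tau_\Gamma\ne0$ on $\partial\Omega$.

Let $d$ be the distance to $\partial\Omega$. Extend $n$ and $\tau_0=\tau_\Gamma-\tau\in T_n$ so that they are constant along normals. For $\eta>0$ choose $H\in C_c^\infty([0,\infty))$ with
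$$H(0)=H'(0)=0,\qquad H''(0)=1,\qquad-\eta\le H''\le1 .$$
One takes for $H''$ a bump, followed by a long, low tail that cancels its first two moments. Then
$$\sigma=\tau+\operatorname{inc}\big(\epsilon^2H(d/\epsilon)J_n\tau_0J_n^T\big)=\tau+H''(d/\epsilon)\tau_0+O(\epsilon)$$
equals $\tau_\Gamma$ on $\partial\Omega$, and so belongs to $\mathcal S_{ad}$. By convexity it takes values in $Y$, for small $\eta$ and then small $\epsilon$.

The zeros of $\sigma$ form a compact subset of $\Omega$. Add $\operatorname{inc}(\phi'\Psi_\xi)$, where $\phi'\in C_c^\infty(\Omega)$ equals one near these zeros and $\xi$ is small with $-\xi\notin\sigma(\overline\Omega)$. We now have $\sigma(\overline\Omega)\subset Y\setminus\{0\}$.

*Step 2: the initial eigenstrain.* Extend $1/\alpha$ to a smooth $b>0$ with such a small integral that $\int b\mathbb A\sigma:\sigma<G(w)/2$. On $\partial\Omega$ we have $P_n(b\sigma-\mathbb Ke(w))=0$. Hence $b\mathbb A\sigma-e(w)=z\odot n$ there, for a smooth $z$.

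Choose a smooth $u$ with $u=w$ and $\partial_n(u-w)=z$ on $\partial\Omega$, and with $G(u)>G(w)/2$. Then $E=e(u)-b\mathbb A\sigma$ vanishes on $\partial\Omega$. The medium $(b\mathbb A,E)$ has stress $\sigma$, and
$$\int_\Omega\sigma:E=G(u)-\int_\Omega b\mathbb A\sigma:\sigma>0 .$$
Since $E$ vanishes on the boundary, it is a $C^{0,1/2}$ limit of compactly supported smooth fields. By continuous dependence we may assume that $E\in C_c^\infty(\Omega)$, while keeping $\sigma(\overline\Omega)\subset Y\setminus\{0\}$ and $\int\sigma:E>0$.

*Step 3: descent to a small stress.* The set $\{-s\sigma(x):s>0,\ x\in\overline\Omega\}$ has measure zero in $\mathrm{Sym}$. Choose $\xi_0\in\mathcal C$ outside it, so small that $B(0,3C_0|\xi_0|)\subset Y$. The open set
$$Y'=Y\setminus\{s\xi_0:s\le0\}$$
contains $\sigma(\overline\Omega)$ and is star-shaped about $\xi_0$.

The segments from $\xi_0$ to the points of $\sigma(\overline\Omega)$ form a compact subset of $Y'$. Its radial function is upper semicontinuous and strictly smaller than the lower semicontinuous radial function of $Y'$. A smooth function strictly between the two defines a gauge $\psi$ with
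$$\sigma(\overline\Omega)\subset\{\psi<1\},\qquad\{\psi\le1\}\subset Y'.$$
Thus $\psi(0)>1$. Since $\Omega$ is connected, our medium has level $1$.

Choose $c_0\in(0,1)$ with $\{\psi\le c_0\}\subset\mathcal C\cap B(0,2|\xi_0|)$, and apply Proposition 3.10. We keep the notation $b,E,\sigma,u$ for the new medium. Now $\sigma(\overline\Omega)\subset Y\setminus\{0\}$ and $\int\sigma:E>0$. Moreover $E$ is compactly supported in a connected open set $W$, on which $\sigma\in\mathcal C$ and $|\sigma|<2|\xi_0|$.

*Step 4: positive work.* Let $V\in C_c^\infty(W;\mathbb R^3)$ and $v=\sigma^{-1}V$. Replacing $(u,E)$ by $(u+v,E+e(v))$ does not change the stress. It adds to $\sigma:E$ the function
$$\sigma:e(v)=\operatorname{div}V+X\cdot V,\qquad X=\sigma^{-1}f .$$
We use this freedom to make $\sigma:e(u)=b\mathbb A\sigma:\sigma+\sigma:E$ positive in $W$.

Suppose first that $f=0$ in $W$. Since $W$ is connected, every function in $C_c^\infty(W)$ with zero integral is of the form $\operatorname{div}V$. As $\int\sigma:E>0$, we can arrange that $\sigma:E\ge0$.

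Suppose next that $f(x_0)\ne0$ for some $x_0\in W$. Put $t=X(x_0)$ and take a unit vector $m\perp t$. By (3.6) and a cutoff, there is a symmetric divergence-free $\tau_1\in C_c^\infty(W)$ equal to $((x-x_0)\cdot m)\,t\otimes t$ near $x_0$. Replace $(\sigma,E)$ by $(\sigma+s\tau_1,E-sb\mathbb A\tau_1)$, with $s$ small. This changes $\operatorname{curl}X(x_0)$ by
$$-s|t|^2\,m\times\sigma(x_0)^{-1}t .$$
The cross product is nonzero because $\sigma(x_0)^{-1}t\cdot t>0$. We may therefore assume that $X$ is not a gradient.

A measure $\mathfrak m$ that annihilates all the functions $\operatorname{div}V+X\cdot V$ satisfies $\nabla\mathfrak m=\mathfrak mX$. It is therefore a smooth function, which on the connected set $W$ vanishes everywhere or nowhere. The second alternative would give $X=\nabla\log|\mathfrak m|$, so $\mathfrak m=0$. By the Hahn–Banach theorem, the functions $\operatorname{div}V+X\cdot V$ are dense in $C_0(W)$. We can thus make $|\sigma:E|$ smaller than $\min_{\overline\Omega}b\mathbb A\sigma:\sigma$.

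*Step 5: conclusion.* Apply Proposition 3.8 with a small $\eta$. In $W$ we obtain $|\sigma_a|<3C_0|\xi_0|$, so $\sigma_a\in Y$ there. Outside $W$, the stress $\sigma_a$ is within $\eta$ of the compact set $\sigma(\overline\Omega)\subset Y$. $\square$

### 3.5 Proofs of Theorems 3.3 and 3.4

We use the theorem of Nečas in the following form [3]. For $1<q<\infty$, a distribution $\pi$ with $\nabla\pi\in W^{-1,q}(\Omega)$ belongs to $L^q(\Omega)$, and $\|\pi-\bar\pi\|_{L^q}\le C\|\nabla\pi\|_{W^{-1,q}}$, where $\bar\pi$ is its mean. Consequently, if $\tau\in\mathcal S_{ad}$ and $\sigma_e(\tau)\in L^q$, then $\tau\in L^q$.

*Proof of Theorem 3.3.* On $\Gamma_D$ we have $e(u_a)\in N_n$, so $\Pi_n\sigma_a=\sigma_a$. Hence $M_{gr}\ge M_{cl}\ge M_{pl}$.

Let $O$ be the rotation by $\pi$ about a unit vector $m$, and let $z$ be the part of $\xi m$ orthogonal to $m$. Then $\frac12(\xi-O\xi O^T)=2z\odot m$. Thus, with a constant $c_s>0$,
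$$\sigma_e(\xi)\ge\sigma_e(2z\odot m)=c_s|z| .\tag{3.7}$$
On $\Gamma_g$ put $\tau_g=g_nI+2g_{\tan}\odot n$. By (3.7), this matrix minimizes $\sigma_e$ among all matrices with traction $g$. Since $g_{\tan}\odot n\in\mathbb KN_n$, we have $P_n\tau_g=g_nP_nI$.

*Step 1: $M_{gr}\le M_{cl}$.* Let $M>M_{cl}$ and $Y=\{\sigma_e<M\}$. Choose a smooth $\tau\in\mathcal S_{ad}$ with values in $Y$ and with $\Pi_n\tau\in Y$ on $\Gamma_D$. Then
$$\Pi_n\tau+g_nP_nI=\tau_g\in Y\qquad\text{on }\Gamma_g .$$
For $\eta>0$ choose a smooth $w\in H^1_D$ equal to $\pm x/(3\lambda+2\mu)$ near the compact sets $\{\pm g_n\ge\eta\}$. On these sets $\mathbb Ke(w)=\pm I$.

By (L), either $f\not\equiv0$ or there is a point of $\Gamma_g$ where $0<|g|<\eta$. In both cases there is a smooth field of positive work whose support avoids $\Gamma_D$ and $\{|g_n|\ge\eta\}$. Adding a large multiple of it to $w$, we obtain $G(w)>0$.

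Let $F\ge0$ be smooth, with $F=0$ on $[-\eta,\eta]$ and $|F(s)-|s||\le2\eta$. Put $\alpha=F(g_n)+\eta'$ on $\Gamma_g$ and $\alpha=1$ on $\Gamma_D$. Then
$$|\alpha P_n\mathbb Ke(w)-g_nP_nI|\le C\eta+C\eta'\|\nabla w\|_{L^\infty}\qquad\text{on }\Gamma_g .$$
Condition (B) holds for small $\eta$ and then small $\eta'>0$. Theorem 3.2 gives $M_{gr}\le M$.

*Step 2: $M_{cl}\le M_{pl}$ if $\Gamma_D=\emptyset$.* Let $\tau\in\mathcal S_{ad}$ satisfy $\sigma_e(\tau)\le M$ almost everywhere. Then $\tau\in L^4$. Test the equilibrium equation with $(1-d/\epsilon)_+z$, where $z$ is a smooth tangential field, extended to be constant along normals. Using (3.7) and letting $\epsilon\to0$, we find
$$c_s\int_{\partial\Omega}g\cdot z\le M\int_{\partial\Omega}|z| .$$
Thus $\sigma_e(\tau_g)=c_s|g_{\tan}|\le M$.

Extend $\tau$ to an outer collar by $\tau_g$, constant along normals. The tractions match, so the extension has bounded divergence. Choose a finite smooth partition of unity $(\phi_j)$ near $\overline\Omega$ and vectors $z_j$ with $z_j\cdot n>0$ on $\partial\Omega\cap\operatorname{supp}\phi_j$. With a mollifier $\varsigma_{h^2}$ of radius $h^2$, put
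$$\tau_h(x)=\sum_j\phi_j(x)\,(\tau*\varsigma_{h^2})(x+hz_j).$$
By convexity, $\sigma_e(\tau_h)\le M$. Since $\sum\nabla\phi_j=0$, we have $\operatorname{div}\tau_h\to-f$ in $L^4(\Omega)$. On the boundary only the smooth extension is sampled, so $\tau_h\to\tau_g$ in $C^1(\partial\Omega)$.

The residual loads $f+\operatorname{div}\tau_h$ and $g-\tau_hn$ are balanced. The stress they produce in the homogeneous body is smooth and tends to zero in $W^{1,4}$, hence uniformly. Adding it to $\tau_h$ shows that $M_{cl}\le M$. $\square$

*Proof of Theorem 3.4.* Let $\tau\in\mathcal S_{ad}$ with $\sigma_e(\tau)\in L^p$, so that $\tau\in L^p$. Take smooth fields $\tau_j\to\tau$ in $L^p$. Define $v_j\in H^1_D$ by
$$\int\mathbb Ke(v_j):e(v)=\int(\tau-\tau_j):e(v)=G(v)-\int\tau_j:e(v)\qquad\forall v\in H^1_D .$$
The last expression shows that $v_j$ is smooth. The middle one and the $W^{1,p}$ estimate show that $e(v_j)\to0$ in $L^p$. So the smooth fields $\tau_j+\mathbb Ke(v_j)\in\mathcal S_{ad}$ converge to $\tau$. For $Y=\mathrm{Sym}$, condition (B) follows from (H3). Theorem 3.2 now gives the formula for $M_p$.

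It follows that $M_p\le M_{pl}$, and $M_p$ is nondecreasing in $p$. Take fields $\tau_p\in\mathcal S_{ad}$ whose $p$-means are at most $M_p+1/p$. Their deviators are bounded in $L^2$, and so are their traces up to additive constants. These constants are bounded by testing with one $v\in H^1_D$ such that $\int\operatorname{div}v\ne0$. A subsequence therefore converges weakly to some $\tau\in\mathcal S_{ad}$. By lower semicontinuity, every $q$-mean of $\sigma_e(\tau)$ is at most $\lim M_p$. Letting $q\to\infty$ gives $M_{pl}\le\lim M_p$. $\square$

## 4 Application to a spherical shell

Let $\Omega=\{1<|x|<R\}$ and $f=0$, and let $\sigma_e$ be the von Mises stress. We write $r=|x|$. By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}\xi-3\,\xi m\cdot m|\le2\sigma_e(\xi)\qquad\text{for }|m|=1.\tag{4.1}$$

### 4.1 Failure of the $p$-norm

Clamp the inner sphere and apply a unit pressure to the outer one. Then $-I\in\mathcal S_{ad}$, so Theorem 3.4 gives $M_p=0$ for every finite $p$.

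Let $M$ be the peak stress of a grading. Integrate its stress $\sigma$ against $\nabla(x/r^3)$ and use (4.1). This gives
$$\Big|4\pi+\int_{r=1}\sigma_{rr}\Big|\le8\pi M\log R .$$
By (3.1), $|\sigma_{rr}|\le\frac{1-\nu}{1-2\nu}M$ on the inner sphere. Hence
$$M_{gr}\ge\Big(2\log R+\frac{1-\nu}{1-2\nu}\Big)^{-1}>0=\lim_{p\to\infty}M_p .$$

### 4.2 Grading compared with cavities

Now let $\Gamma_D=\emptyset$. Apply a unit pressure to the inner sphere and a traction $\eta g_0$ to the outer one. Here $g_0\not\equiv0$ is smooth and balanced, vanishes somewhere, and satisfies $|g_0|\le1$. The classical radial field
$$\sigma_{rr}=-1+\frac{\log r}{\log R},\qquad\sigma_{\theta\theta}=\sigma_{\varphi\varphi}=\sigma_{rr}+\frac1{2\log R}$$
carries the pressure. For $\eta>0$, condition (L) holds, and Theorem 3.3 gives
$$M_{gr}=M_{pl}\le\frac1{2\log R}+C_R\,\eta .$$

Consider instead a connected homogeneous body obtained by removing finitely many smooth, traction-free cavities from the interior of $\Omega$. We claim that its peak stress satisfies $M\ge\frac34(1-\eta)$. The argument uses the trace of the stress, as in the classical bounds for stress concentration [21].

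By (4.1), $\operatorname{tr}\sigma\le-3+2M$ on the inner sphere, and $\operatorname{tr}\sigma\ge-3\eta-2M$ on the rest of the boundary. Suppose that $4M<3(1-\eta)$. Then there is a smooth nondecreasing $F$ such that $F(\operatorname{tr}\sigma)$ is zero near the inner sphere and one near the rest of the boundary. By the Navier equation, $\nabla\operatorname{tr}\sigma$ is a curl. Hence
$$\int F'(\operatorname{tr}\sigma)\,|\nabla\operatorname{tr}\sigma|^2=\int\nabla F(\operatorname{tr}\sigma)\cdot\nabla\operatorname{tr}\sigma=0 .$$
So $F(\operatorname{tr}\sigma)$ is constant, a contradiction.

For large $R$ and then small $\eta$, grading therefore outperforms every such perforation by an arbitrarily large factor.

### 4.3 Condition (L) cannot be omitted

Take $\eta=0$ in the last example. For any grading, $G(u_a)=\int_{r=1}u_a\cdot x>0$. The integral of the surface divergence of $u_a$ over the inner sphere is twice this number, so the surface divergence is positive somewhere.

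At such a point the sum $s$ of the two tangential normal stresses satisfies $(1-\nu)s+2\nu>0$. By (4.1), $2\sigma_e\ge s+2$. Therefore
$$M_{gr}\ge\frac{1-2\nu}{1-\nu},$$
which exceeds $M_{pl}$ for large $R$.

## 5 Conclusions

Under Hypothesis 3.1, a single smooth scalar field removes the interior compatibility conditions of elasticity from any open convex pointwise stress constraint that admits zero stress. Only equilibrium and condition (B) remain. Under (L), this determines the infimum of the peak von Mises or Tresca stress, and it shows when the $p$-norm predicts that value.

The constructed gradings have many scales and a large contrast, and the strength has been taken to be independent of the stiffness. The results therefore give the ideal limit of graded design. The rate at which this limit is approached as the contrast grows is not determined here. Multiple loads, and supports that meet the traction boundary, also remain open.
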